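\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\cross}{cr}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\mar}{mar}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Permanent memorization in wide ReLU networks]{Permanent Memorization in Wide ReLU Networks:\\ A Two-Thirds Threshold for Stable Lookup Tables}
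\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that width, weight decay and abundant data together do not force a ReLU network to grok. Consider a two-layer network with one-hot inputs and hidden biases, trained by cross-entropy on part of the multiplication table of a group of order $N\geq5$. Suppose every row and column contains more than $2(N+1)/3$ training entries. Then, for every small positive weight decay and every width at least the number of examples, the loss has a local minimum that is an exact lookup table and is wrong on every held-out entry. The constant $2/3$ is sharp: if the smallest row or column count is at least $2$ and less than $2N/3$, no exact lookup table is a local minimum. Once the counts exceed $2N/3$ by a constant times $\log^2N$, gradient flow from an explicit sparse random initialization, independent of the data, converges to a lookup table with probability tending to one as the width grows. Its training accuracy is $100\%$ and its test accuracy is $0\%$ at all times $t\geq1$. Under Gaussian initialization this has positive probability. Without biases the same convergence holds on the full table, and each limiting neuron spreads its energy over all nontrivial irreducible representations in Plancherel proportions. An appendix treats small-step gradient descent and, at one neuron per example and small weight decay, softplus, GELU and SiLU.
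\end{abstract}
\maketitle

\section{Introduction}

A network trained on part of the addition table modulo $p$ often memorizes its training set first and generalizes much later \cite{power}. After this transition, called grokking, its weights are organized by Fourier frequency \cite{nanda}. For other groups they are organized by irreducible representation \cite{chughtai}. A standard explanation is that weight decay prefers the circuit of smaller norm, and that memorization becomes more expensive as the data set grows \cite{varma}. On this account a wide network with weight decay and enough data should eventually leave any memorizing state.

Levine's agenda \cite{maisA5} asks which representations training selects. Its smallest instance \cite{maisO60} asks whether one ReLU neuron almost surely aligns with one frequency. Neelakantan Memana \cite{memana} showed that it does not: on an open set of initial conditions, the neuron slides along ReLU kinks and memorizes a single table entry. That example has no weight decay and no test set, and one neuron cannot fit the table. Its stability also relies on the other entries never being learned, since their errors are what hold the neuron on the kinks. It therefore leaves open whether the phenomenon exists in a network that learns its training set.

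We show that it does, and we determine when. With hidden biases, lookup tables are stable under small weight decay above a training fraction of $2/3$, and they are unstable below it. Thus more data makes the lookup table more expensive, as in \cite{varma}, but more data is also what makes it a trap. For addition modulo $p$, its squared norm at unit margin exceeds that of a Fourier network by a factor of order $p$ or more (Proposition~\ref{prop:cost}).

Earlier positive results are consistent with this. Morwani et al.\ \cite{morwani} describe \emph{global} margin maximizers for quadratic activation. He et al.\ \cite{he1,he2} analyze the emergence of spectral features in simplified dynamics. Lyu et al.\ \cite{lyu-dichotomy} prove that small weight decay eventually carries a homogeneous network toward a KKT point of the margin problem; see also \cite{lyuli,jitelgarsky}. Our lookup tables are strict local solutions of that problem at one neuron per example, so such a conclusion cannot by itself imply generalization. The infinite-width optimality theorems of Chizat and Bach \cite{chizatbach} require initial neurons in all directions, which our initialization does not provide.

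Spurious minima and attractors of ReLU networks are known in regression problems \cite{safranshamir,boursier}. For modular addition, Kumar and Sankaranarayanan \cite{kumar} construct open sets of initializations that do recover held-out accuracy, and Pracher et al.\ \cite{pracher} observe runs that are still memorizing at the end of a finite training budget. We know of no earlier proof that memorization can be permanent at every sufficiently large width under weight decay, and no earlier threshold for its stability.

The bias-free lookup neuron and the idea of sliding on its row and column come from \cite[Appendix~A]{memana}. We also use two classical devices: finite-time capture by a sharp minimum, in the spirit of \cite{burkeferris}, and the hyperbolic solution of a two-layer linear system \cite{saxe}.

\subsection{The problem}
Let $G$ be a group of order $N\geq5$. An \emph{entry} is a pair $i=(a,b)\in G\times G$, and its label is $y_i=ab$. Fix a training set $S\subset G\times G$ of size $n$. The other entries are \emph{held out}. Let $D_a$ and $D'_b$ count the training entries in row $a$ and column $b$, and put
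\[
D=\min\bigl(\min_aD_a,\ \min_bD'_b\bigr).
\]
We call $S$ \emph{regular} if all $2N$ counts are equal.

A network of width $m$ has parameters $\theta=(\theta_j)_{j\leq m}$. Here $\theta_j=(\phi_j,w_j)$ and $\phi_j=(u_j,v_j,\beta_j)$, with $u_j,v_j,w_j\in\R^G$ and $\beta_j\in\R$. With $X_i=(e_a,e_b,\kappa)$, its gates and logits are
\[
z_{ji}=\ip{X_i}{\phi_j}=u_j(a)+v_j(b)+\kappa\beta_j,
\qquad
f_i=\sum_jz_{ji}^+\,w_j,
\]
where $z^+=\ReLU(z)$. The value $\kappa=1$ gives a network with hidden biases. The value $\kappa=0$ gives the model of \cite{maisO60,memana}, and we then delete the coordinate $\beta_j$. The loss is
\begin{equation}\label{eq:loss}
\cL(\theta)=\sum_{i\in S}\Bigl[\log\sum_{c\in G}e^{f_i(c)}-f_i(y_i)\Bigr]+\frac\lambda2|\theta|^2 .
\end{equation}
Averaging over $S$ instead of summing only rescales time and $\lambda$. An entry is \emph{correct} if its true logit is strictly the largest. It is \emph{wrong} if some other logit is strictly larger than the true one.

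Write $R_i=e_{y_i}-\softmax(f_i)$. A \emph{trajectory} is a locally absolutely continuous solution on $[0,\infty)$ of
\begin{equation}\label{eq:flow}
\dot\phi_j=\sum_{k\in S}\alpha_{jk}\ip{R_k}{w_j}X_k-\lambda\phi_j,
\qquad
\dot w_j=\sum_{k\in S}z_{jk}^+R_k-\lambda w_j .
\end{equation}
The slope $\alpha_{jk}$ is $1$ when $z_{jk}>0$, is $0$ when $z_{jk}<0$, and is arbitrary in $[0,1]$ when $z_{jk}=0$. Every solution of the Clarke inclusion $\dot\theta\in-\partial_C\cL(\theta)$ is a trajectory, and such solutions exist for all time \cite{clarke,filippov}. Our results hold for all trajectories, so no selection rule is needed.

For a nontrivial irreducible complex representation $\rho$ of $G$, let $\Pi_\rho$ be the orthogonal projection of $\mathbb C^G$ onto its isotypic component. Writing $u_0$ for $u$ minus its mean, the energy fraction of a neuron in $\rho$ is
\[
F_\rho=\frac{|\Pi_\rho u|^2+|\Pi_\rho v|^2+|\Pi_\rho w|^2}{|u_0|^2+|v_0|^2+|w_0|^2}.
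\]
The neuron is \emph{pure} if one conjugate pair $\{\rho,\bar\rho\}$ carries all of its energy. The following is the natural form of the question in \cite{maisO60} for networks that can learn the task.

\begin{problem}\label{prob}
Start a wide network from a Gaussian initialization, and suppose that training fits $S$. Must its surviving neurons almost surely become pure? If $\lambda>0$ and $S$ contains most of the table, must it almost surely come to classify the held-out entries correctly?
\end{problem}

\begin{definition}
A network is a \emph{lookup table} if every training entry is correct and each neuron has a positive gate on at most one training entry.
\end{definition}

Put $\lambda_*=1/2$ if $\kappa=1$, and $\lambda_*=N^{-1/2}$ if $\kappa=0$.

\begin{theorem}[The threshold]\label{thm:threshold}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $\kappa=1$ and $D>2(N+1)/3$; or that $\kappa=1$, $S$ is regular and $D>2N/3$; or that $\kappa=0$ and $S=G\times G$. Then for every $m\geq n$ and every $0<\lambda\leq\lambda_*$, the loss has a local minimizer that is a lookup table, has no zero neuron, and is wrong on every held-out entry.
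\item Suppose that $\kappa=1$ and $2\leq D<2N/3$, or that $\kappa=0$ and $2\leq D<N-1$. Then for all $m$ and all $\lambda>0$, no lookup table is a local minimizer.
\end{enumerate}
\end{theorem}

Next we describe initial conditions, carrying no information about the labels, from which training falls into this trap. For $i=(a,b)$ define the template
\[
\phi_i^\circ=(e_a,e_b,-1)\quad(\kappa=1),
\qquad
\phi_i^\circ=(e_a-\tfrac12\one,\ e_b-\tfrac12\one)\quad(\kappa=0).
\]
Its gate is $1$ at $i$, is $0$ on the rest of row $a$ and column $b$, and is $-1$ elsewhere.

\begin{definition}\label{def:U}
For $0<\eta<1$, let $U_m(\eta)$ be the set of networks of width $m$ for which there are entries $i(j)\in G\times G$ and scales $s_j>0$ such that:
\begin{itemize}
\item $|\theta_j/s_j-(\phi^\circ_{i(j)},0)|<\eta$ for every $j$;
\item the mass $\sum_{j:\,i(j)=i}s_j^2$ lies in $(1-\eta,1+\eta)$ for $i\in S$, and is less than $2$ for $i\notin S$;
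\item if $i(j)\notin S$, then $z_{jk}<0$ for all $k\in S$.
\end{itemize}
We say that neuron $j$ is \emph{attached} to $i(j)$. The set $U_m(\eta)$ is open, and it is nonempty for $m\geq n$.
\end{definition}

\begin{theorem}[Permanent memorization]\label{thm:main}
There are an absolute constant $C_0$ and numbers $\eta=\eta(N)>0$ with the following property. Assume one of
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\kappa=0$ and $S=G\times G$;
\item $\kappa=1$, $S$ is regular and $D>2N/3$;
\item $\kappa=1$ and $D\geq2N/3+C_0\log^2N$.
\end{enumerate}
Let $m\geq n$ and $0\leq\lambda\leq\lambda_*/20$. Then every trajectory starting in $U_m(\eta)$ satisfies the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item At every time $t\geq1$, all training entries are correct and all held-out entries are wrong.
\item If $\lambda>0$, then $\theta(t)$ converges to a lookup table. The limit is a local minimizer if no neuron is attached to a held-out entry. If $\lambda=0$, then $\cL\to0$ and $\theta(t)/|\theta(t)|$ converges to a lookup table.
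\item Every neuron attached to a training entry is nonzero in this limit. For every nontrivial irreducible $\rho$, it has
\[
F_\rho=\frac{(\dim\rho)^2}{N-1}\quad\text{if }S=G\times G,
\qquad
F_\rho\leq\frac{14(\dim\rho)^2}{N}\quad\text{if }\kappa=1 .
\]
\end{enumerate}
The set $U_m(\eta)$ has positive probability under every nondegenerate Gaussian law. Moreover, there is a law with a density, depending only on $N$, $m$ and $\kappa$ and with i.i.d.\ neurons, under which $U_m(\eta)$ has probability at least $1-2N^2\exp(-\eta^2m/(3N^2))$.
\end{theorem}

Both questions in Problem~\ref{prob} therefore have negative answers. On the full table of $\Z/p\Z$, every limiting neuron has the fraction $2/(p-1)$ in each real frequency class. For $S_3$, it has $1/5$ in the sign representation and $4/5$ in the standard one.

\begin{remark}[Where $2/3$ comes from]
With a bias, a lookup neuron is close to a multiple of $(e_a,e_b,-1)$. Let $F$ be the pull of its own example. Let $F'$ be the total push back from the rest of its row, and likewise from the rest of its column. The velocity of $(u(a),v(b),\beta)$ is then $(F-F',F-F',F-2F')$, apart from weight decay. This is parallel to $(1,1,-1)$ exactly when $F'=2F/3$. When all examples are equally well learned, each other training entry in the row can push with force at most $F/(N-1)$, because the softmax spreads its error over $N-1$ labels. So about $2N/3$ entries are needed.
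\end{remark}

\begin{remark}[Random splits]
Let $\kappa=1$, and keep each entry independently with a fixed probability $\alpha\in(0,1)$. Hoeffding's inequality gives $D=\alpha N+O(\sqrt{N\log N})$ with probability tending to one as $N\to\infty$. Thus Theorems~\ref{thm:threshold}(i) and~\ref{thm:main} apply when $\alpha>2/3$, and Theorem~\ref{thm:threshold}(ii) applies when $\alpha<2/3$.
\end{remark}

\begin{remark}[Limitations]
The high-probability statement concerns a sparse initialization. For Gaussian initialization we prove only positive probability, and we expect it to be very small. Theorem~\ref{thm:threshold}(ii) excludes exact lookup tables; it does not show that training generalizes below the threshold. The restriction on $\lambda$ is necessary up to a constant: under the hypotheses on $S$ in Theorem~\ref{thm:threshold}(i), no lookup table is a local minimizer when $\lambda\geq2\lambda_*$ (Section~\ref{sec:below}).
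\end{remark}

\section{Proof of Theorem \ref{thm:threshold}}

Throughout, $q_y=e_y-\one/N$, and a hat denotes normalization to unit length. Thus $\ip{\hat q_y}{\hat q_{y'}}=-1/(N-1)$ for $y\neq y'$. For $i\in S$, let $\cross(i)$ be the set of other training entries in the row or column of $i$. Entries sharing neither its row nor its column are called \emph{off-cross}. By cancellation in $G$, distinct entries in one row or one column have distinct labels.

\subsection{The cheapest lookup neuron}
Assume $D\geq2$. For $i=(a,b)\in S$, put
\[
h_i=\frac1{D_a}+\frac1{D'_b},\qquad M_i=\frac{1+\kappa}{h_i+\kappa},\qquad
\nu_i=1+M_i(1-h_i),\qquad g_i=\sqrt{\frac{N}{(N-1)\nu_i}} .
\]
For $k\in\cross(i)$, put $\delta_{ik}=M_i/D_a$ if $k$ is in row $a$, and $\delta_{ik}=M_i/D'_b$ if $k$ is in column $b$. Define
\begin{equation}\label{eq:xi}
\xi_i=\nu_iX_i-\sum_{k\in\cross(i)}\delta_{ik}X_k,
\qquad
V_i=\{\phi:\ip{X_k}{\phi}=0\text{ for all }k\in\cross(i)\}.
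\end{equation}

\begin{lemma}\label{lem:xi}
The gate of $\xi_i$ is $1$ at $i$ and $0$ on $\cross(i)$. It is positive on the held-out entries in the row and column of $i$. It is nonpositive at off-cross entries, and negative there under the hypotheses of Theorem~\ref{thm:threshold}\textup{(i)}. Moreover $|\xi_i|^2=\nu_i$, and the orthogonal projection of $X_i$ onto $V_i$ is $\xi_i/\nu_i$.
\end{lemma}

\begin{proof}
Dropping the index $i$, the coordinates of $\xi_i$ are
\begin{equation}\label{eq:coords}
\begin{aligned}
u(a)&=1-M/D'_b, &\quad u(a')&=-M/D'_b\quad\text{if }(a',b)\in\cross(i),\\
v(b)&=1-M/D_a, &\quad v(b')&=-M/D_a\quad\text{if }(a,b')\in\cross(i),
\end{aligned}
\end{equation}
together with $\beta=\kappa(1-M)$. All other coordinates vanish. Since $h\leq1$, we have $\beta\leq0$. The identity $M(h+\kappa)=1+\kappa$ gives the values $1$ and $0$. It also gives the value $M/D_a$ at held-out entries of the row, and $M/D'_b$ at held-out entries of the column.

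An off-cross gate is a sum of nonpositive terms. It is negative if $\kappa=1$ and $h<1$, and it equals $-1$ if $\kappa=0$ and $S=G\times G$. The last two claims follow from \eqref{eq:xi} and $\xi_i\in V_i$.
\end{proof}

For $k$ in the row of $i$, direct substitution gives
\begin{equation}\label{eq:ratio}
\frac{\delta_{ik}}{\nu_i}=\frac1{D_a}\quad(\kappa=0),
\qquad\qquad
\nu_i=\frac{3-h_i}{1+h_i},\quad \frac{\delta_{ik}}{\nu_i}=\frac{2}{D_a(3-h_i)}\quad(\kappa=1).
\end{equation}
The formulas for columns are symmetric. Set $\chi=\max_{i,k}(N-1)\delta_{ik}/\nu_i$.

\begin{lemma}\label{lem:numbers}
Under the hypotheses of Theorem~\ref{thm:threshold}\textup{(i)}, we have $\chi<1$, $\frac{N}{N-1}\lambda_*<g_i\leq1$, and
\begin{equation}\label{eq:criterion}
(N-1)\delta_{ik}<\sqrt{\nu_i\nu_k}\qquad(i\in S,\ k\in\cross(i)).
\end{equation}
If $\kappa=1$, then also $\chi\leq2N/(3D)$ and $3/2\leq\nu_i<3$.
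\end{lemma}

\begin{proof}
If $\kappa=0$, then $\nu_i=N/2$ for all $i$ and $\chi=(N-1)/N$. If $\kappa=1$, then $2/N\leq h_i<3/N$. By \eqref{eq:ratio} we get $\chi\leq2N/(3D)$, $3/2\leq\nu_i<3$, and
\[
\frac{\nu_i}{\nu_k}\leq\frac{(3N-2)(N+3)}{(3N-3)(N+2)}\leq\Bigl(1+\frac1N\Bigr)^2 .
\]
Hence $(N-1)\delta_{ik}/\sqrt{\nu_i\nu_k}\leq2(N+1)/(3D)$ in general. For regular $S$ all $\nu_i$ are equal, so this quotient is at most $\chi$. The bounds on $g_i$ follow from those on $\nu_i$ and from $N\geq5$.
\end{proof}

\subsection{Above the threshold}\label{sec:above}
Assume the hypotheses of Theorem~\ref{thm:threshold}(i). Let $n_i=(\hat\xi_i,\hat q_{y_i})/\sqrt2$. For a single neuron $(\phi,w)$ with gates $z_k$, define
\[
H(\phi,w)=\tfrac12\bigl(|\phi|^2+|w|^2\bigr)-\sum_{k\in S}\sqrt{\nu_k}\,\ip{\hat q_{y_k}}{w}\,z_k^+ .
\]
Let $\mathcal C_i(\varepsilon)$ be the cone of neurons $tn_i+p$ with $t>0$, $p\perp n_i$ and $|p|\leq\varepsilon t$.

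\begin{lemma}[Local certificate]\label{lem:certificate}
For small $\varepsilon$, we have $H=Q+K$ on $\mathcal C_i(\varepsilon)$, where
\begin{align*}
Q(\phi,w)&=\tfrac12\bigl(|\phi|^2+|w|^2\bigr)-\ip{\hat\xi_i}{\phi}\ip{\hat q_{y_i}}{w},\\
K(\phi,w)&=\sum_{k\in\cross(i)}\Bigl(-\sqrt{\nu_k}\,\ip{\hat q_{y_k}}{w}\,z_k^+-\frac{\delta_{ik}}{\sqrt{\nu_i}}\ip{\hat q_{y_i}}{w}\,z_k\Bigr).
\end{align*}
The quadratic form $Q$ satisfies $Q(tn_i+p)=Q(p)\geq|p|^2/2$. Also $K(\phi,w)\geq0$ for all $\phi$ and all $w$ in a fixed conic neighborhood of $\hat q_{y_i}$. In particular, $H\geq0$ on $\mathcal C_i(\varepsilon)$, with equality exactly when $p=0$.
\end{lemma}

\begin{proof}
On a small cone the gate at $i$ is positive and the off-cross gates are negative. By \eqref{eq:xi},
\[
\sqrt{\nu_i}\,z_i=\ip{\hat\xi_i}{\phi}+\nu_i^{-1/2}\sum_{k\in\cross(i)}\delta_{ik}z_k,
\]
which gives the decomposition. The claim about $Q$ follows by completing the square. Each summand of $K$ has the form $\gamma z^+-\gamma'z$, which is nonnegative when $\gamma\geq\gamma'\geq0$. At $w=\hat q_{y_i}$ we have $\gamma=\sqrt{\nu_k}/(N-1)$ and $\gamma'=\delta_{ik}/\sqrt{\nu_i}$. So $\gamma>\gamma'>0$ by \eqref{eq:criterion}, and this persists for nearby $w$.
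\end{proof}

Let
\[
\Omega(\Delta)=\frac{N-1}{e^\Delta+N-1}
\]
be the error probability of an example whose true logit exceeds each of the others by $\Delta$. For $0<\lambda\leq\lambda_*$, Lemma~\ref{lem:numbers} gives a unique $\Delta_i^*>0$ with $g_i\Omega(\Delta_i^*)=\lambda$. Attach the $m$ neurons to training entries, using every entry at least once. Choose $\theta^*$ with
\begin{equation}\label{eq:table}
\theta_j^*=t_jn_{i(j)},\qquad t_j>0,\qquad \frac{g_i}2\sum_{j:\,i(j)=i}t_j^2=\Delta_i^*\quad(i\in S).
\end{equation}
By Lemma~\ref{lem:xi}, this is a lookup table with $f_i^*=\Delta_i^*q_{y_i}$. Its residuals are
\begin{equation}\label{eq:Rstar}
R_i^*=\Omega(\Delta_i^*)\frac{N}{N-1}\,q_{y_i}=\lambda\sqrt{\nu_i}\,\hat q_{y_i}.
\end{equation}
Cross-entropy is convex in the logits, with gradient $-R_i$. Therefore, for $\theta$ near $\theta^*$,
\[
\cL(\theta)-\cL(\theta^*)\geq-\sum_{i\in S}\ip{R_i^*}{f_i-f_i^*}+\frac\lambda2\bigl(|\theta|^2-|\theta^*|^2\bigr)
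=\lambda\sum_j\bigl(H(\theta_j)-H(\theta_j^*)\bigr)\geq0 .
\]
So $\theta^*$ is a local minimizer.

Now let $k$ be held out. By Lemma~\ref{lem:xi}, $f_k^*$ is a combination with positive coefficients of the vectors $q_{y_i}$, where $i$ runs over the training entries in the row and column of $k$. None of these labels is $y_k$. Hence the true label has the smallest logit, and some label has a strictly larger one. This proves part (i).

\subsection{Below the threshold}\label{sec:below}
Let $D\geq2$ and $\lambda>0$, and let $\theta$ be a local minimizer that is a lookup table. Fix $i\in S$. Since $i$ is correct, some neuron $(\phi,w)$ has a gate $x>0$ at $i$. For each such neuron, stationarity in $w$ gives $\lambda w=xR_i$. Thus $f_i=TR_i$ for some $T>0$.

For a wrong label $c$ this reads $f_i(c)+Te^{f_i(c)}/\sum_{c'}e^{f_i(c')}=0$. For a fixed denominator the left side is increasing in $f_i(c)$, so all wrong logits agree. It follows that
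\[
R_i=|R_i|\,\hat q_{y_i}\quad\text{for every }i\in S,
\qquad
w=\frac{x|R_i|}{\lambda}\,\hat q_{y_i}.
\]

Put $F=\ip{R_i}{w}>0$ and $\gamma_k=-\ip{R_k}{w}$. The directional derivative of $\cL$ in any direction $\phi'$ of this neuron's input weights is nonnegative:
\[
\ip{\lambda\phi-FX_i}{\phi'}+\sum_{k\in S:\,z_k=0}\gamma_k\ip{X_k}{\phi'}^+\geq0 .
\]
The inequality remains true with $\gamma_k^+$ in place of $\gamma_k$, and the left side is then convex in $\phi'$. Hence zero is a subgradient at $\phi'=0$, which means that
\begin{equation}\label{eq:kkt}
\lambda\phi=FX_i-\sum_{k\in S:\,z_k=0}c_kX_k,\qquad0\leq c_k\leq\gamma_k^+ .
\end{equation}
These are KKT conditions for the strictly convex program of minimizing $|\phi|^2$ subject to $z_i\geq x$ and $z_k\leq0$ for $k\in S\setminus\{i\}$. By \eqref{eq:xi} and Lemma~\ref{lem:xi}, the vector $x\xi_i$ also satisfies the KKT conditions of this program. So $\phi=x\xi_i$.

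Pairing \eqref{eq:kkt} with $\xi_i$ gives $F=\lambda x\nu_i$. We also have $F=x|R_i|^2/\lambda$, so
\begin{equation}\label{eq:Rsize}
|R_i|=\lambda\sqrt{\nu_i}\qquad(i\in S).
\end{equation}
Take $k=(a,b')\in\cross(i)$. By \eqref{eq:coords}, every other gate in column $b'$ is negative. The $v(b')$ coordinate of \eqref{eq:kkt} therefore gives $c_k=\lambda x\delta_{ik}$. On the other hand, $\gamma_k=\lambda x\sqrt{\nu_i\nu_k}/(N-1)$. The same holds for $k$ in the column of $i$, so
\[
(N-1)\delta_{ik}\leq\sqrt{\nu_i\nu_k}\qquad(i\in S,\ k\in\cross(i)).
\]

By symmetry, assume that the count $D$ is attained in a row. Choose two training entries $i=(a,b)$ and $k$ in that row with $\nu_i\geq\nu_k$. Then $(N-1)\delta_{ik}/\nu_i\leq1$. For $\kappa=0$, \eqref{eq:ratio} gives $D\geq N-1$. For $\kappa=1$, it gives $3D-1-D/D'_b\geq2(N-1)$. So $3D>2N-1$, that is, $3D\geq2N$. This proves part (ii) and completes the proof of Theorem~\ref{thm:threshold}.\qed

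\medskip
A correct entry with equal wrong logits has $|R_i|<1$. So \eqref{eq:Rsize} also forces $\lambda<\nu_i^{-1/2}$, which is at most $2\lambda_*$ under the hypotheses of part (i).

\subsection{Spectrum and cost of the lookup table}\label{sec:spectrum}
Every point mass satisfies $|\Pi_\rho e_a|^2=(\dim\rho)^2/N$. If $S=G\times G$, then by \eqref{eq:coords} the centered $u$, $v$ and $w$ of $n_i$ are all multiples of centered point masses. Hence
\[
F_\rho(n_i)=\frac{(\dim\rho)^2}{N-1}.
\]
If $\kappa=1$, the $u$ and $v$ parts of $\xi_i$ have $\ell^1$ norm at most $3$. Using $\nu_i\geq3/2$ and $|\hat q_y|=1$, we obtain
\[
F_\rho(n_i)\leq\frac{18(\dim\rho)^2}{\nu_iN}+\frac{(\dim\rho)^2}{N-1}\leq\frac{14(\dim\rho)^2}N .
\]

Call $\min_{c\neq y_i}(f_i(y_i)-f_i(c))$ the \emph{margin} of entry $i$. Let $\theta^\circ$ be the lookup table with one neuron $\sqrt{2/g_i}\,n_i$ for each $i\in S$. It has margin $1$ on $S$, and
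\[
|\theta^\circ|^2=2\sum_{i\in S}g_i^{-1}\geq2n>\tfrac43N^2 .
\]
For comparison we record a version of the construction in \cite{zhong,yip}.

\begin{proposition}\label{prop:cost}
For $G=\Z/p\Z$ with $p\geq5$ prime, there is a network of width $O(p)$ with zero biases, squared norm at most $60p$, and margin at least $1$ on the whole table.
\end{proposition}

\begin{proof}
For $\zeta\in\Z/p\Z$ and a phase $\varphi$, take
\[
u(a)=v(a)=\cos(2\pi\zeta a/p+\varphi),\qquad w(c)=\cos(2\pi\zeta c/p+2\varphi).
\]
The coefficient of $\cos2x$ in the Fourier series of $|\cos x|$ is $4/(3\pi)$. So the average over $\varphi$ of $(u(a)+v(b))^+w(c)$ is
\[
\frac2{3\pi}\,\bigl|\cos(\pi\zeta(a-b)/p)\bigr|\cos\bigl(2\pi\zeta(c-a-b)/p\bigr).
\]
Now average over $\zeta$ and use $|\cos|\geq\cos^2$. For $c\neq a+b$, the true logit exceeds that of $c$ by at least
\[
\frac1{3\pi p}\sum_\zeta\Bigl(1+\cos\frac{2\pi\zeta(a-b)}p\Bigr)\Bigl(1-\cos\frac{2\pi\zeta(c-a-b)}p\Bigr)\geq\frac1{6\pi}>\frac1{20}.
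\]
The integrand is $6$-Lipschitz in $\varphi$. Hence an absolute number of equally spaced phases retains a margin of $1/20$. The averaged network has squared norm at most $3p$, and we scale it by $\sqrt{20}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

For $C_0\geq1$, each of (a)--(c) implies the hypotheses of Theorem~\ref{thm:threshold}(i). In this section, unless they are called absolute, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $N$. They do not depend on $m$, $\lambda$, $\eta$, the scales $s_j$, or the trajectory. There are finitely many pairs $(G,S)$ of order $N$, so dependence on $G$ and $S$ is harmless. We take $\eta$ sufficiently small throughout.

From now on, $(\phi_j,w_j)$ denotes the rescaled neuron $e^{\lambda t}\the_j(t)/s_j$, and $z_{jk}$ denotes its gates. By homogeneity, \eqref{eq:flow} becomes
\begin{equation}\label{eq:rescaled}
\dot\phi_j=\sum_{k\in S}\alpha_{jk}\ip{R_k}{w_j}X_k,\qquad
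\dot w_j=\sum_{k\in S}z_{jk}^+R_k,\qquad
f_k=e^{-2\lambda t}\sum_js_j^2z_{jk}^+w_j .
\end{equation}
A rescaled neuron attached to a held-out entry has only negative training gates, so it never moves. Let $J_i$ be the set of neurons attached to $i\in S$. For $j\in J_i$ write
\[
x_j=z_{ji},\qquad F_j=\ip{R_i}{w_j},\qquad\gamma_{jk}=-\ip{R_k}{w_j}\quad(k\in\cross(i)).
\]
We first show that each $\phi_j$ is captured by the subspace $V_i$. There the examples decouple, and the remaining task is to show that no example is ever learned much faster than another.

\subsection{Capture}

\begin{lemma}\label{lem:capture}
Let $j\in J_i$, and let $Y_j$ be the projection of $\phi_j$ onto $V_i^\perp$. Suppose that, on some time interval, $x_j>0$, all off-cross gates of neuron $j$ are negative, and
\begin{equation}\label{eq:sliding}
b_j:=\min_{k\in\cross(i)}\min\Bigl(\frac{\delta_{ik}}{\nu_i}F_j,\ \gamma_{jk}-\frac{\delta_{ik}}{\nu_i}F_j\Bigr)>0 .
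\end{equation}
Then $\frac d{dt}|Y_j|^2\leq-cb_j|Y_j|$ almost everywhere on that interval. Once $Y_j$ vanishes, it remains zero on the interval, and
\begin{equation}\label{eq:face}
\dot\phi_j=F_j\,\xi_i/\nu_i,\qquad\dot w_j=x_jR_i .
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot\phi_j=F_jX_i-\sum_{k\in\cross(i)}\alpha_{jk}\gamma_{jk}X_k$. Use \eqref{eq:xi}, the relations $Y_j\perp\xi_i$ and $\ip{Y_j}{X_k}=z_{jk}$, and the identity $\alpha_{jk}z_{jk}=z_{jk}^+$. They give
\[
\ip{Y_j}{\dot\phi_j}=\sum_{k\in\cross(i)}\Bigl(\frac{\delta_{ik}}{\nu_i}F_jz_{jk}-\gamma_{jk}z_{jk}^+\Bigr)
\leq-b_j\sum_{k\in\cross(i)}|z_{jk}| .
\]
The last sum is a norm of $Y_j$ on $V_i^\perp$, which proves the inequality. If $Y_j\equiv0$, then $\dot\phi_j$ equals its own projection onto $V_i$, and the gates on $\cross(i)$ vanish. Lemma~\ref{lem:xi} now gives \eqref{eq:face}.
\end{proof}

Since $|R_k|\leq\sqrt2$, all rescaled neurons are $O(1)$ for $t\leq1$. Integrating \eqref{eq:rescaled} for $j\in J_i$ gives, in this order,
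\begin{gather*}
w_j=O(\eta+t),\qquad\phi_j=\phi_i^\circ+O(\eta+t^2),\\
R_k=q_{y_k}+O(\eta+t),\qquad w_j=t\,q_{y_i}+O(\eta+t^2).
\end{gather*}
Consequently
\[
F_j=\frac{N-1}Nt+O(\eta+t^2),\qquad\gamma_{jk}=\frac tN+O(\eta+t^2).
\]
Because $\chi<1$, Lemma~\ref{lem:capture} applies with $b_j\geq ct$ for $\sqrt\eta\leq t\leq c$. Because $\phi_i^\circ\in V_i$, we have $|Y_j(\sqrt\eta)|=O(\eta)$. Integrating $\frac d{dt}|Y_j|\leq-ct$ shows that every $Y_j$ has vanished by a time $t_1=C\sqrt\eta\leq1/2$. At that time,
\begin{equation}\label{eq:t1}
\phi_j\in V_i,\qquad\phi_j=\phi_i^\circ+O(\eta),\qquad w_j=t_1q_{y_i}+O(\eta)\qquad(j\in J_i).
\end{equation}

\subsection{The sliding face}
Starting from \eqref{eq:t1}, solve the smooth system \eqref{eq:face} with
\[
f_i=e^{-2\lambda t}\sum_{j\in J_i}s_j^2x_jw_j .
\]
The solution exists for all $t\geq t_1$ because the residuals are bounded. We call it the \emph{face solution}. We estimate it here, and identify it with the true trajectory in Section~\ref{sec:speed}.

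Fix $i\in S$ and drop it from the notation. Write
\[
w_j=\bar w_j\one+d_jq_y+r_j,\qquad R=\omega(e_y-\pi).
\]
Here $r_j(y)=0$ and $\sum_cr_j(c)=0$. The number $\omega$ is the error probability, and $\pi$ is the softmax distribution conditioned on the wrong labels. Let $\tilde\pi$ be $\pi$ minus the uniform distribution on the wrong labels, and put $c_N=N/(N-1)$. Then $\bar w_j$ is constant, and
\begin{equation}\label{eq:xdr}
\dot x_j=\frac\omega\nu\bigl(d_j-\ip{\tilde\pi}{r_j}\bigr),\qquad
\dot d_j=c_N\,\omega x_j,\qquad
\dot r_j=-\omega x_j\tilde\pi .
\end{equation}
Up to a multiple of $\one$, the logit vector is $\Delta e_y+E$, where
\[
\Delta=e^{-2\lambda t}\sum_js_j^2x_jd_j,\qquad E=e^{-2\lambda t}\sum_js_j^2x_jr_j .
\]
Thus $\pi$ is the softmax of $E$ over the wrong labels. Log-sum-exp is convex, and it is strongly convex on bounded sets of zero-sum vectors. Hence
\begin{equation}\label{eq:monotone}
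\ip{\tilde\pi}{E}\geq0,\qquad\text{and}\qquad\ip{\tilde\pi}{E}\geq c|E|^2\quad\text{if }|E|\leq1 .
\end{equation}

\begin{lemma}\label{lem:face}
For all $t\geq t_1$, the face solution has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sum_js_j^2|r_j|^2=O(\eta^2)$, $E=O(\eta)$, $\tilde\pi=O(\eta)$, and $\omega=(1+O(\eta))\Omega(\Delta)$.
\item Each $x_j$ and each $d_j$ is positive and increasing, and $|r_j|=O(\sqrt\eta)\,d_j$.
\item $\dot\Delta=(1+O(\sqrt\eta))\,\Omega(\Delta)\sqrt{4g^2\Delta^2+c_N^2e^{-4\lambda t}}-2\lambda\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For families indexed by $j\in J_i$, use the inner product $(\cdot,\cdot)$ and the norm $\|\cdot\|$ with weights $s_j^2$. By \eqref{eq:xdr} and \eqref{eq:monotone},
\[
\frac d{dt}\|r\|^2=-2\omega e^{2\lambda t}\ip{\tilde\pi}{E}\leq0 .
\]
So $\|r\|=O(\eta)$ by \eqref{eq:t1}. Now set
\[
A_j=\sqrt\nu\,x_j,\qquad B_j=d_j/\sqrt{c_N},\qquad\psi(t)=g\int_{t_1}^t\omega .
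\]
With $\psi$ as the time variable,
\begin{equation}\label{eq:AB}
\frac{dA_j}{d\psi}=B_j-\frac{\ip{\tilde\pi}{r_j}}{\sqrt{c_N}},\qquad\frac{dB_j}{d\psi}=A_j .
\end{equation}
The forcing term has weighted norm $O(\eta)$. At $\psi=0$ we have $A_j=\sqrt\nu+O(\eta)$ and $B_j=O(\sqrt\eta)$. Solving for $A\pm B$ gives, in the weighted norm,
\begin{equation}\label{eq:hyperbolic}
A=\sqrt\nu\cosh\psi+O(\sqrt\eta\,e^\psi),\qquad B=\sqrt\nu\sinh\psi+O(\sqrt\eta\,e^\psi).
\end{equation}
In particular, $\|x\|\geq ce^\psi$ and $\|d\|\leq Ce^\psi$.

Differentiating $E$ gives
\[
\dot E=-2\lambda E+\omega e^{-2\lambda t}\Bigl(\frac1\nu\sum_js_j^2\bigl(d_j-\ip{\tilde\pi}{r_j}\bigr)r_j-\|x\|^2\tilde\pi\Bigr).
\]
While $|E|\leq1$, the Cauchy--Schwarz inequality and \eqref{eq:monotone} yield
\[
\ip{E}{\dot E}\leq\omega e^{-2\lambda t}|E|\bigl(C\eta e^\psi-ce^{2\psi}|E|\bigr).
\]
Since $E(t_1)=O(\eta)$, it follows that $E=O(\eta)$ forever. This proves (i).

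As long as $x_j>0$, part (i) and \eqref{eq:xdr} give $|\dot r_j|\leq C\eta\,\dot d_j$. At time $t_1$ we have $|r_j|=O(\eta)$ and $d_j\geq c\sqrt\eta$. Hence $|r_j|=O(\sqrt\eta)d_j$, and so $\dot x_j\geq\omega d_j/(2\nu)>0$. Thus $x_j$ never reaches zero, which proves (ii).

Finally, $\Delta=ge^{-2\lambda t}(A,B)$, $g^2\nu=c_N$, and $\sum_js_j^2=1+O(\eta)$. From \eqref{eq:AB} and \eqref{eq:hyperbolic} we obtain
\begin{align*}
2g\Delta&=c_Ne^{-2\lambda t}\bigl(\sinh2\psi+O(\sqrt\eta)\cosh2\psi\bigr),\\
\dot\Delta+2\lambda\Delta&=\omega\,c_Ne^{-2\lambda t}\bigl(1+O(\sqrt\eta)\bigr)\cosh2\psi .
\end{align*}
By the first line, the vector $(2g\Delta,\,c_Ne^{-2\lambda t})$ has length $(1+O(\sqrt\eta))c_Ne^{-2\lambda t}\cosh2\psi$. The second line then gives (iii).
\end{proof}

\subsection{All examples are learned at the same speed}\label{sec:speed}

\begin{lemma}\label{lem:compare}
Let $L=2+\log(N-1)$, $0<g\leq1$, $0\leq\lambda\leq g/20$ and $0\leq t_1\leq1/2$. Put
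\[
\Phi(t,\Delta)=\Omega(\Delta)\sqrt{4g^2\Delta^2+c_N^2e^{-4\lambda t}} .
\]
Suppose that, for $l=1,2$ and $t\geq t_1$,
\[
\dot\Delta_l=(1+\epsilon_l(t))\Phi(t,\Delta_l)-2\lambda\Delta_l,\qquad|\epsilon_l(t)|\leq\tau,\qquad0\leq\Delta_l(t_1)\leq\tau .
\]
There is an absolute constant $C_1\geq10$ such that, if $\tau\leq1/(C_1\log L)$, then $\Delta_l(t)\geq1/50$ for $t\geq1$, and
\[
\sup_{t\geq t_1}|\Delta_1-\Delta_2|\leq C_1\tau\,(L+1/g)\log L .
\]
\end{lemma}

\begin{proof}
We have $(1-\tau)\Omega(L)\geq0.9/(1+e^2)>1/10$. So whenever $0\leq\Delta_l\leq L$,
\[
\dot\Delta_l\geq\frac1{20}\sqrt{4g^2\Delta_l^2+c_N^2e^{-4\lambda t}} .
\]
The right side is at least $1/25$ for $t\leq2$, and it is always at least $g\Delta_l/10$. Therefore $\Delta_l\geq1/50$ for $t\geq1$. Also, $\Delta_l$ reaches $L$ by time $T=2+(10/g)\log(25L)$, and it never falls below $L$ afterwards.

Define $\upsilon_l$ by $2g\Delta_le^{2\lambda t}=c_N\sinh\upsilon_l$. Then $\dot\upsilon_l=2g(1+\epsilon_l)\Omega(\Delta_l)$. Since $\Omega$ is decreasing and at most $1$, the quantity $|\upsilon_1-\upsilon_2|$ grows at rate at most $4g\tau$. Up to time $T$ it is therefore at most $s:=3\tau+4g\tau T$. This is an absolute constant times $\tau\log L$, so we may assume $s\leq1$. The inequality $\sinh(\upsilon+s)-\sinh\upsilon\leq(e^s-1)\cosh\upsilon$ then shows that
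\[
|\Delta_1-\Delta_2|\leq2s(L+1/g)\qquad\text{as long as }\min(\Delta_1,\Delta_2)\leq L .
\]

After that, both solutions stay above $L$. In this range,
\[
\partial_\Delta\log\Phi\leq-(1-\Omega(L))+1/L\leq-1/2 .
\]
If $\Delta_1-\Delta_2\geq5\tau$, it follows that $(1+\tau)\Phi(t,\Delta_1)\leq(1-\tau)\Phi(t,\Delta_2)$, so the difference cannot increase. The same holds with the indices exchanged.
\end{proof}

We apply Lemma~\ref{lem:compare} to the functions $\Delta_i$ and $\Delta_k$ of any two training entries. Lemma~\ref{lem:face}(iii) supplies the equations, and $\Delta_i(t_1)=O(\sqrt\eta)$.

In cases (a) and (b), all $g_i$ have a common value $g\in[\lambda_*,1]$. So we may take $\tau=O(\sqrt\eta)$.

In case (c), \eqref{eq:ratio} gives $|\sqrt3\,g_i-1|\leq C_2/N$ with $C_2$ absolute. We take $g=1/\sqrt3$ and $\tau=C_2/N+O(\sqrt\eta)$. Since $D\leq N$, hypothesis (c) forces $N\geq3C_0\log^2N$. So $\tau$ is small enough when $C_0$ is large. The lemma bounds $|\Delta_i-\Delta_k|$ by $C_3\log^2N/N+O(\sqrt\eta)$, with $C_3$ absolute. Meanwhile Lemma~\ref{lem:numbers} gives
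\[
\log\frac1\chi\geq\log\Bigl(1+\frac{3C_0\log^2N}{2N}\Bigr)\geq\frac{C_0\log^2N}N .
\]
Choose $C_0>2C_3$, and then choose $\eta$ small. In all three cases we obtain
\begin{equation}\label{eq:samespeed}
\sup_{t\geq t_1}|\Delta_i-\Delta_k|\leq\tfrac12\log\frac1\chi,
\qquad
\Delta_i(t)\geq\frac1{50}\quad(t\geq1).
\end{equation}

\begin{proposition}\label{prop:identify}
For $t\geq t_1$, the trajectory coincides with the face solution.
\end{proposition}

\begin{proof}
We check the hypotheses of Lemma~\ref{lem:capture} along the face solution. For $j\in J_i$, equation \eqref{eq:face} gives
\begin{equation}\label{eq:phi}
\phi_j(t)=\phi_j(t_1)+\bigl(x_j(t)-x_j(t_1)\bigr)\xi_i .
\end{equation}
Since $x_j$ increases, the off-cross gates stay negative by \eqref{eq:t1} and Lemma~\ref{lem:xi}.

For $k\in\cross(i)$ we have $y_k\neq y_i$. So Lemma~\ref{lem:face} gives
\[
F_j=\omega_id_j\bigl(1+O(\sqrt\eta)\bigr),\qquad
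\gamma_{jk}=\omega_k\ip{\pi_k-e_{y_k}}{w_j}=\frac{\omega_kd_j}{N-1}\bigl(1+O(\sqrt\eta)\bigr).
\]
The function $\log\Omega$ is $1$-Lipschitz. By \eqref{eq:samespeed}, $\omega_k/\omega_i\geq(1-O(\eta))\sqrt\chi$. Hence
\[
\frac{\gamma_{jk}}{F_j\delta_{ik}/\nu_i}\geq\frac{1-O(\sqrt\eta)}{\sqrt\chi}>1,
\]
and \eqref{eq:sliding} holds at all times.

Suppose the trajectory agrees with the face solution on $[t_1,t']$. By continuity, it satisfies these finitely many strict inequalities on a longer interval. By Lemma~\ref{lem:capture}, all $Y_j$ vanish there and the trajectory solves the smooth face system. Uniqueness for that system extends the agreement beyond $t'$. So the agreement holds for all $t\geq t_1$.
\end{proof}

\subsection{Training and test accuracy}
Let $t\geq1$. Each training entry has margin $\Delta_i-O(\eta)>0$, so it is correct.

On $[t_1,1]$ the logits are bounded, so $\omega_i\geq c$. Then \eqref{eq:xdr} gives $x_j(1)-x_j(t_1)\geq c$. Since $x_j(t_1)\leq2$, we get $x_j(t)-x_j(t_1)\geq cx_j(t)$ for $t\geq1$.

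Let $k$ be held out and let $j\in J_i$. By \eqref{eq:t1}, \eqref{eq:phi} and Lemma~\ref{lem:xi}, we have $cx_j\leq z_{jk}\leq Cx_j$ if $i$ shares a row or column with $k$. Otherwise $z_{jk}<0$.

Choose a training entry $i_0$ in the row of $k$. If $j\in J_i$ is active at $k$, then $y_i\neq y_k$. By Lemma~\ref{lem:face}(ii), the difference $w_j(y_{i_0})-w_j(y_k)$ is at least $d_j/2$ when $y_i=y_{i_0}$. Otherwise it is at least $-C\sqrt\eta\,d_j$. The neurons attached to held-out entries contribute $O(\eta)$ in total. Therefore
\[
f_k(y_{i_0})-f_k(y_k)\geq c\Delta_{i_0}-C\sqrt\eta\sum_{i\in S}\Delta_i-C\eta ,
\]
which is positive by \eqref{eq:samespeed}. This proves Theorem~\ref{thm:main}(i).

\subsection{Asymptotics}
In this subsection the constants may depend on the trajectory. Fix $i\in S$. If $\psi_i$ were bounded, then $\Delta_i$ would be bounded and $\omega_i$ would be bounded below. This contradicts the definition of $\psi_i$, so $\psi_i\to\infty$.

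Each $r_j$ is bounded, by Lemma~\ref{lem:face}(i). So \eqref{eq:AB} gives
\[
A_j-B_j=O(1),\qquad A_j+B_j=2a_je^{\psi_i}+O(1)
\]
for some constant $a_j$. By Lemma~\ref{lem:face}(ii), $\frac d{d\psi}(A_j+B_j)\geq(A_j+B_j)/2$. Hence $A_j+B_j$ is unbounded, and $a_j>0$.

The numbers $A_j$ and $B_j$ are the components of $\phi_j$ along $\hat\xi_i$ and of $w_j$ along $\hat q_{y_i}$. All other components are bounded. In the original variables,
\begin{equation}\label{eq:asymptotic}
\theta_j(t)=s_je^{\psi_i-\lambda t}\bigl(\sqrt2\,a_jn_i+o(1)\bigr),
\qquad
\Delta_i=g_ie^{2\psi_i-2\lambda t}\Bigl(\sum_{j\in J_i}s_j^2a_j^2+o(1)\Bigr).
\end{equation}

Suppose $\lambda=0$. Then $\Delta_i\to\infty$, so $\cL\to0$. By \eqref{eq:asymptotic}, $\theta_j/\sqrt{\Delta_i}$ converges to a positive multiple of $n_i$. By \eqref{eq:samespeed}, $\Delta_i/\Delta_k\to1$. The neurons attached to held-out entries are constant. Hence $\theta/|\theta|$ converges to a lookup table.

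Suppose $\lambda>0$. From \eqref{eq:AB} and $A_j\sim B_j$ we get
\[
\dot\Delta_i=\bigl(2g_i\omega_i(1+o(1))-2\lambda\bigr)\Delta_i .
\]
Since $\omega_i=O(\Omega(\Delta_i))$, the function $\Delta_i$ is bounded. Then $E_i=O(e^{\psi_i-2\lambda t})=O(e^{-\lambda t})$, and so $\omega_i=\Omega(\Delta_i)+o(1)$. As $\Omega$ is strictly decreasing and $\Delta_i\geq1/50$, it follows that $\Delta_i\to\Delta_i^*$.

By \eqref{eq:asymptotic}, the neurons attached to $S$ converge to a network of the form \eqref{eq:table}. The other neurons tend to zero. If there are no others, the limit is a local minimizer by Section~\ref{sec:above}. This proves (ii). Part (iii) follows from Section~\ref{sec:spectrum}.

\subsection{From an open set to high probability}
A nondegenerate Gaussian gives positive probability to every nonempty open set. For the last assertion, draw the entries $i(j)$ independently and uniformly from $G\times G$, and set
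\[
\theta_j=\frac N{\sqrt m}\bigl((\phi^\circ_{i(j)},0)+\zeta_j\bigr).
\]
Here all coordinates of all $\zeta_j$ are independent and uniform on $(-\eta/(2\sqrt N),0)$. This law uses neither $S$ nor the group law.

We have $|\zeta_j|<\eta$, and $\zeta_j$ strictly lowers every gate. So the first and third conditions of Definition~\ref{def:U} hold with $s_j=N/\sqrt m$. The number of neurons attached to a given entry is binomial with mean $m/N^2$. By Chernoff's inequality and a union bound, the second condition fails with probability at most $2N^2\exp(-\eta^2m/(3N^2))$. This proves Theorem~\ref{thm:main}.\qed

\appendix
\section{Discrete time and smooth activations}

\subsection{Strengthened statements}

\begin{theorem}[Fixed-step gradient descent]\label{thm:gd}
Assume the hypotheses of Theorem~\ref{thm:main} with $\lambda>0$, and fix an initial point in $U_m(\eta)$. Run full-batch gradient descent with a sufficiently small fixed step, using any values in $[0,1]$ for $\ReLU'(0)$. Then from some iterate onward, all training entries are correct and all held-out entries are wrong.
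\end{theorem}

The counterexamples in \cite{memana} need an activation that vanishes on a half-line. The next one does not. Recall $\theta^\circ$ from Section~\ref{sec:spectrum}.

\begin{theorem}[Softplus, GELU and SiLU]\label{thm:smooth}
Assume the hypotheses on $\kappa$ and $S$ in Theorem~\ref{thm:threshold}\textup{(i)}, and let $m=n$. Replace $\ReLU$ by a $C^2$ function $\sigma$ such that $\sigma-\ReLU$ is bounded. For every $\varepsilon>0$ and all sufficiently small $\lambda>0$, there is a nonempty open set that is forward invariant under gradient flow, and under gradient descent with a sufficiently small fixed step. On this set,
\[
\bigl|\theta/\sqrt{\log(1/\lambda)}-\theta^\circ\bigr|<\varepsilon,
\]
all training entries are correct, and all held-out entries are wrong.
\end{theorem}

\begin{remark}[Scope]
The admissible step in Theorem~\ref{thm:gd} may depend on the initial point and on $\lambda$. Theorem~\ref{thm:smooth} is restricted to one neuron per training entry. We do not treat minibatch noise or adaptive optimizers.
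\end{remark}

\subsection{A trap for gradient descent}
Let $\mu<1/\lambda$ be the step size. A neuron attached to a held-out entry is multiplied by $1-\mu\lambda$ at each step. It never affects the training logits and it tends to zero, so we discard it.

Let $\mathcal M$ be the set of networks \eqref{eq:table}, with $t_j=0$ now allowed. All points of $\mathcal M$ have the same logits $f^*$ on the whole table. Put $W=\operatorname{dist}(\theta,\mathcal M)^2$ and
\[
\mathcal T=\{\theta:\ \theta_j\in\mathcal C_{i(j)}(\varepsilon)\text{ for all }j,\ \ W\leq W_0\}.
\]
We show that $\mathcal T$ is invariant when $\varepsilon$, $W_0$ and $\mu$ are chosen small, in that order. Constants below may depend on $\lambda$.

For $\theta\in\mathcal T$ and $j\in J_i$, write $\theta_j=t_jn_i+p_j$. The nearest point $\theta^*$ of $\mathcal M$ has $\theta_j^*=c_it_jn_i$ with $c_i=1+O(\sqrt W)$. Also $f-f^*=O(\sqrt W)$ and $R-R^*=O(\sqrt W)$. Let $\nabla$ denote differentiation using the chosen kink slopes. By \eqref{eq:Rstar}, the gradient of $\cL$ in $\theta_j$ is
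\begin{equation}\label{eq:gradient}
\Gamma_j=\lambda\nabla H(\theta_j)-\sum_{k\in S}\nabla_{\theta_j}\ip{R_k-R_k^*}{z_{jk}^+w_j},
\end{equation}
where the residuals are held fixed during differentiation.

The gates of $n_i$ vanish on $\cross(i)$, and $K$ is linear in $w$. For any $\theta_j'=(\phi_j',w_j')=c't_jn_i$ with $|c'-1|\leq\varepsilon$, Lemma~\ref{lem:certificate} therefore gives
\begin{equation}\label{eq:restoring}
\ip{\nabla H(\theta_j)}{\theta_j-\theta_j'}=2Q(\theta_j)+K(\phi_j,2w_j-w_j')\geq|p_j|^2 .
\end{equation}
Similarly, $\ip{\nabla H(\theta_j)}{n_i}=K(\phi_j,\hat q_{y_i}/\sqrt2)=O(|p_j|)$.

\emph{The cones are preserved.} Let $\varpi=|p_j|^2/t_j^2$. By \eqref{eq:gradient} and \eqref{eq:restoring} with $c'=1$, the derivative of $\varpi$ in the direction $-\Gamma_j$ is at most
\[
-2\lambda\varpi+C\varpi^{3/2}+C\sqrt{W_0}.
\]
This is bounded above by a negative constant for $\varepsilon^2/4\leq\varpi\leq\varepsilon^2$. The function $\varpi$ is smooth and homogeneous of degree zero, and $|\Gamma_j|\leq Ct_j$. So the second-order error in one step is $O(\mu^2)$, uniformly in $t_j$, and $\varpi$ decreases in this range. If $\varpi<\varepsilon^2/4$, one step changes it by only $O(\mu)$.

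\emph{The bound on $W$ is preserved.} The derivative of $f_k$ at $\theta$ in the direction $\theta-\theta^*$ equals
\[
f_k-f_k^*+\sum_j\bigl(z_{jk}^+-(z_{jk}^*)^+\bigr)(w_j-w_j^*)=f_k-f_k^*+O(W).
\]
Let $e^2$ be the sum over $k\in S$ of the squared norms of the centered vectors $f_k-f_k^*$. Softmax is strongly monotone on bounded sets of centered vectors. Together with \eqref{eq:gradient} and \eqref{eq:restoring}, this gives
\[
\ip{\Gamma}{\theta-\theta^*}\geq\lambda\sum_j|p_j|^2+ce^2-CW^{3/2}.
\]
We also have $f_i=c_i^{-2}f_i^*+O\bigl((\sum_j|p_j|^2)^{1/2}\bigr)$ for $i\in S$. This controls $|c_i-1|$, and so $W\leq C(\sum_j|p_j|^2+e^2)$. Thus $\ip{\Gamma}{\theta-\theta^*}\geq cW$ on $\mathcal T$. After one step, $W$ is at most $(1-2c\mu)W+C\mu^2\leq W_0$.

\emph{The trap is reached.} Take any sequence of runs from the given initial point with $\mu\to0$. The right side of \eqref{eq:flow} is upper semicontinuous, has compact convex values, and grows at most linearly. Under these conditions a subsequence of the Euler polygons converges locally uniformly to a solution of the inclusion \cite[\S7]{filippov}.

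By the proof of Theorem~\ref{thm:main}, this solution converges to a point of $\mathcal M$ with all $t_j>0$. Such a point is interior to $\mathcal T$. So the runs in the subsequence eventually enter $\mathcal T$, and hence every run with small enough $\mu$ does. On $\mathcal T$ the logits are within $O(\sqrt{W_0})$ of $f^*$. This proves Theorem~\ref{thm:gd}.\qed

\subsection{An energy barrier for smooth activations}
Let $\mar(\theta)$ be the smallest training margin of the ReLU network $\theta$. If $\theta$ is near $\theta^\circ$ and $\mar(\theta)\geq1$, then Lemma~\ref{lem:certificate} gives
\[
\tfrac12|\theta|^2=\sum_jH(\theta_j)+\sum_{k\in S}\sqrt{\nu_k}\,\ip{\hat q_{y_k}}{f_k}
\geq\sum_{k\in S}g_k^{-1}=\tfrac12|\theta^\circ|^2 .
\]
Equality forces each neuron onto its ray and each margin to equal $1$. That is, it forces $\theta=\theta^\circ$. So $\theta^\circ$ is a strict local solution of the problem of minimizing $|\theta|^2$ subject to $\mar(\theta)\geq1$.

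Let $\mathcal B$ be a sufficiently small open ball about $\theta^\circ$, of radius less than $\varepsilon$. By compactness, there is $s\in(0,1)$ such that each $\theta\in\partial\mathcal B$ satisfies
\[
\mar(\theta)\leq1-s\qquad\text{or}\qquad\tfrac12|\theta|^2\geq\tfrac12|\theta^\circ|^2+s .
\]
Put $\Lambda=\log(1/\lambda)$, and let $\cL_\sigma$ be the loss with activation $\sigma$. Uniformly for $\theta\in\overline{\mathcal B}$, the logits of the $\sigma$-network at $\sqrt\Lambda\,\theta$ are $\Lambda f(\theta)+O(\sqrt\Lambda)$.

If $\mar(\theta)\leq1-s$, its cross-entropy is at least $\lambda^{1-s+o(1)}$, which is much larger than $\lambda\Lambda$. For small $\lambda$ we therefore have
\[
\cL_\sigma\geq\lambda\Lambda\bigl(\tfrac12|\theta^\circ|^2+s\bigr)\qquad\text{on }\sqrt\Lambda\,\partial\mathcal B .
\]
At $\sqrt\Lambda(1+s')\theta^\circ$, with $s'>0$ small and fixed, the cross-entropy is $o(\lambda)$. Hence
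\[
U=\Bigl\{\theta\in\sqrt\Lambda\,\mathcal B:\ \cL_\sigma(\theta)<\lambda\Lambda\bigl(\tfrac12|\theta^\circ|^2+\tfrac s2\bigr)\Bigr\}
\]
is open and nonempty, and it lies at positive distance from $\sqrt\Lambda\,\partial\mathcal B$.

Gradient flow does not increase $\cL_\sigma$, so it cannot leave $U$. A sufficiently small gradient step from $U$ stays in $\sqrt\Lambda\,\mathcal B$, where the Hessian is bounded, and so it does not increase $\cL_\sigma$ either.

Finally, $\theta^\circ$ is correct on $S$. By the argument in Section~\ref{sec:above}, it is wrong on every held-out entry. These are strict inequalities between logits. They persist on $U$ when $\mathcal B$ and $\lambda$ are small. This proves Theorem~\ref{thm:smooth}.\qed

\begin{thebibliography}{MEO+24}

\bibitem[BF25]{boursier} E. Boursier and N. Flammarion, \emph{Early alignment in two-layer networks training is a two-edged sword}, J. Mach. Learn. Res. \textbf{26} (2025).

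\bibitem[BF93]{burkeferris} J. V. Burke and M. C. Ferris, \emph{Weak sharp minima in mathematical programming}, SIAM J. Control Optim. \textbf{31} (1993), 1340--1359.

\bibitem[CB20]{chizatbach} L. Chizat and F. Bach, \emph{Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss}, COLT, 2020.

\bibitem[CCN23]{chughtai} B. Chughtai, L. Chan, and N. Nanda, \emph{A toy model of universality: reverse engineering how networks learn group operations}, ICML, 2023.

\bibitem[Cla90]{clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.

\bibitem[Fil88]{filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.

\bibitem[HWCY26]{he1} J. He, L. Wang, S. Chen, and Z. Yang, \emph{On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking}, arXiv:2602.16849.

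\bibitem[HWZ+26]{he2} J. He, L. Wang, F. Zhang, S. Chen, and Z. Yang, \emph{Neural networks provably learn spectral representations for group composition}, arXiv:2606.02993.

\bibitem[JT20]{jitelgarsky} Z. Ji and M. Telgarsky, \emph{Directional convergence and alignment in deep learning}, NeurIPS, 2020.

\bibitem[KS26]{kumar} A. Kumar and K. Sankaranarayanan, \emph{Flat loss, evolving features: grokking in modular addition}, arXiv:2610.22593.

\bibitem[Lev26a]{maisA5} L. Levine, \emph{MAIS-A5}, research agenda of the MAIS project, 2026; as described in \cite{memana}.

\bibitem[Lev26b]{maisO60} L. Levine, \emph{MAIS-O60}, open problem of the MAIS project, 2026; as stated in \cite{memana}.

\bibitem[LJL+24]{lyu-dichotomy} K. Lyu, J. Jin, Z. Li, S. S. Du, J. D. Lee, and W. Hu, \emph{Dichotomy of early and late phase implicit biases can provably induce grokking}, ICLR, 2024.

\bibitem[LL20]{lyuli} K. Lyu and J. Li, \emph{Gradient descent maximizes the margin of homogeneous neural networks}, ICLR, 2020.

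\bibitem[MEO+24]{morwani} D. Morwani, B. L. Edelman, C.-A. Oncescu, R. Zhao, and S. Kakade, \emph{Feature emergence via margin maximization: case studies in algebraic tasks}, ICLR, 2024.

\bibitem[NCL+23]{nanda} N. Nanda, L. Chan, T. Lieberum, J. Smith, and J. Steinhardt, \emph{Progress measures for grokking via mechanistic interpretability}, ICLR, 2023.

\bibitem[NM26]{memana} G. Neelakantan Memana, \emph{A counterexample to Fourier alignment in single-neuron modular addition}, arXiv:2608.04451.

\bibitem[PBE+22]{power} A. Power, Y. Burda, H. Edwards, I. Babuschkin, and V. Misra, \emph{Grokking: generalization beyond overfitting on small algorithmic datasets}, arXiv:2201.02177.

\bibitem[PJL+26]{pracher} L. Pracher, P. de Jong, O. Lieshaus, A. Jeffares, and S. Rulands, \emph{A spectral theory of grokking: weight decay induces feature learning}, arXiv:2609.26679.

\bibitem[SMG14]{saxe} A. M. Saxe, J. L. McClelland, and S. Ganguli, \emph{Exact solutions to the nonlinear dynamics of learning in deep linear neural networks}, ICLR, 2014.

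\bibitem[SS18]{safranshamir} I. Safran and O. Shamir, \emph{Spurious local minima are common in two-layer ReLU neural networks}, ICML, 2018.

\bibitem[VSK+23]{varma} V. Varma, R. Shah, Z. Kenton, J. Kram\'ar, and R. Kumar, \emph{Explaining grokking through circuit efficiency}, arXiv:2309.02390.

\bibitem[YACG24]{yip} C. H. Yip, R. Agrawal, L. Chan, and J. Gross, \emph{Modular addition without black-boxes: compressing explanations of MLPs that compute numerical integration}, arXiv:2412.03773.

\bibitem[ZLTA23]{zhong} Z. Zhong, Z. Liu, M. Tegmark, and J. Andreas, \emph{The clock and the pizza: two stories in mechanistic explanation of neural networks}, NeurIPS, 2023.

\end{thebibliography}

\end{document}
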